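# Finite replica number and the probability of storage in the Ising perceptron

Claude

*Autonomous unpublished manuscript*

**Abstract.** The number $Z$ of Ising weight vectors in dimension $N$ that store $M=\alpha N$ Gaussian patterns is studied through the generating function $\phi(n)=\lim (1/N)\log \mathbb E Z^n$. We prove that this limit exists for all real $n>0$ and all $\alpha>0$. As predicted by Obuchi and Kabashima, it is replica symmetric, and frozen where the entropy would become negative. This determines the exponent of the probability of storage at every density. For $\alpha_{\rm s}=0.833\ldots<\alpha<\alpha_{\rm GD}=1.245\ldots$, the exponent is set by a fractional moment and lies strictly below the first moment bound. For $\alpha>\alpha_{\rm GD}$, the probability is $(1-o(1))2^{N-M}$, a separable sample is indistinguishable from one labelled by a teacher, and the rate function of the entropy is not concave. The freezing transition in $n$ is continuous in the first range and discontinuous in the second.

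## 1. Introduction

The moments of a random partition function $Z$ are encoded in

$$\phi(n)=\lim_{N\to\infty}\frac1N\log \mathbb E Z^n\qquad(n>0).$$

When $Z$ counts the solutions of a constraint satisfaction problem, the slope of $\phi$ describes samples with atypically many solutions. The limit $\phi(0+)$ is the exponent of the probability that a solution exists at all. Above the satisfiability threshold, the relevant replica numbers thus lie between zero and one, where no direct calculation is possible.

Obuchi and Kabashima [1] evaluated $\phi(n)$ for the Ising perceptron by the replica method and proposed a phase diagram on the $n$-$\alpha$ plane. Besides the Krauth–Mézard capacity $\alpha_{\rm s}$ [2], it contains a second critical density $\alpha_{\rm GD}$, at which the exponent of the probability of storage changes its form. This density coincides with Györgyi's threshold for perfect learning [3], and the meaning of the coincidence was left open. Multiplied by $2^M$, the probability of storage is the mean number of dichotomies of $M$ random points that Ising weights realize. Its evaluation is therefore the binary counterpart of Cover's counting problem [4].

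Rigorous work has concerned $n\to0$ and $n\to1$. Ding and Sun [5] and Huang [6] established the capacity under numerical conditions, for which Shmalo [7] has given a computer-assisted verification. The typical entropy is known at small density [8], and a variational formula for the free energy at positive temperature is given in [9]. The entropy in the teacher-student problem, formally $\phi'(1)$, was obtained in [10]. For the Sherrington–Kirkpatrick model, real moments were computed by Talagrand [11], using a convexity that the perceptron lacks. None of these results gives the exponent of the probability of storage above capacity.

We determine $\phi(n)$ for all $n,\alpha>0$ by means of two arguments. The first is an interpolation in the style of Guerra [12] that removes one spin at a time. One-sided bounds for nonconvex models at $n=0$ have been derived from synchronization of overlaps [13, 14]. Here the sign of the remainder follows from two linear Ghirlanda–Guerra identities [15], in the tilted form of [11], and one positive square. For $n>1$ we choose the path adaptively, following [16].

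The second argument constructs the rare samples. It combines Bolthausen's conditioning [17], applied to the perceptron in [5, 8], with martingale increments as in [18], and it tilts the law of the revealed variables. In place of the conditional second moment we use a moment of order $1+\delta$, in the spirit of the planting argument of [19]. The conditions that arise reduce to scalar inequalities that can be checked by hand.

Section 2 defines the model. Section 3 sets up the replica symmetric (RS) solution and states the two bounds. Section 4 deduces the generating function, the rate function and the phase diagram. Section 5 proves the lower bound, and section 6 is a summary. The interpolation and the scalar inequalities are derived in the appendices.

## 2. Model definition

Take $M=\lfloor\alpha N\rfloor$ standard Gaussian inputs in $\mathbb R^N$ with independent uniform labels $\pm1$. The products $g_\mu$ of inputs and labels are the rows of a standard Gaussian matrix $G$. A weight $\sigma\in\{\pm1\}^N$ is a *solution* if $g_\mu\cdot\sigma>0$ for all $\mu$, and $Z$ is the number of solutions. Thus $\mathbb EZ=2^{N-M}$, with exponent

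$$\phi_{\rm a}=(1-\alpha)\log2 .$$

In the teacher-student law $\mathbb P_*$, a uniform $\sigma^*$ is drawn and $G$ is conditioned on $\sigma^*$ being a solution. The sample then has density $Z/\mathbb EZ$ with respect to its original law $\mathbb P$.

Throughout, $z$ is a standard Gaussian variable with distribution function $\Phi$, and $c_n=n(n-1)/2$. We use the functions

$$D(x)=1-\tanh^2x,\qquad H(x)=\log(2\cosh x)-x\tanh x,$$

$$\psi=\Phi'/\Phi,\qquad d(y)=y+\psi(y),\qquad \theta=-\psi'=\psi d,\qquad K=-\log\Phi-\tfrac12\psi^2 .$$

Here $H(x)$ is the entropy of a spin with mean $\tanh x$. Conditioned to be positive, $y+z$ has mean $d(y)$ and variance $1-\theta(y)$. The function $\theta$ decreases from $1$ to $0$, with $\theta'<0$ [20].

## 3. Formalism

### 3.1. RS solution of the generating function

For $n\ge0$, $0\le q<1$ and $r\ge0$, put

$$F(n,q,r)=-c_nqr-\frac{nr}2+\log\mathbb E\,(2\cosh\sqrt r z)^n+\alpha\log\mathbb E\,\Phi\Big(\sqrt{\tfrac q{1-q}}\,z\Big)^n .$$

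Let $\mathsf E$ denote the average over variables $x$ and $y$ with densities proportional to

$$\cosh^n(x)\,e^{-x^2/2r}\qquad\text{and}\qquad \Phi(y)^n\,e^{-(1-q)y^2/2q}.\tag{1}$$

Gaussian integration by parts gives

$$\partial_rF=c_n(\mathsf E\tanh^2x-q),\qquad \partial_qF=c_n\Big(\frac{\alpha\,\mathsf E\psi(y)^2}{1-q}-r\Big).$$

As a function of $r$, the mean $\mathsf E\tanh^2x$ increases from $0$ to $1$ with positive derivative. Let $r(n,q)$ be the point at which it equals $q$, and define

$$\phi_{\rm RS}(n,q)=F(n,q,r(n,q)).$$

This smooth function equals $\max_rF$ for $n\le1$ and $\min_rF$ for $n\ge1$. It satisfies $\phi_{\rm RS}(0,q)=0$ and $\phi_{\rm RS}(1,q)=\phi_{\rm a}$.

We call $(n,q)$ an *RS point* if $0<q<1$ and $r=r(n,q)$ satisfies $r(1-q)=\alpha\mathsf E\psi^2$. Its *entropy* is $s=\partial_n\phi_{\rm RS}(n,q)$. Since $\mathsf E[x\tanh x]=r(1-q+nq)$, at an RS point we have

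$$s=\mathsf EH(x)-\alpha\mathsf EK(y),\qquad \phi_{\rm RS}(n,q)-ns=\tfrac12n^2qr-I_x-\alpha I_y .\tag{2}$$

Here $I_x$ and $I_y$ are the relative entropies of the laws (1) with respect to their Gaussian factors.

The critical densities are

$$\alpha_{\rm s}=\sup\{\alpha:\inf_q\partial_n\phi_{\rm RS}(0,q)\ge0\},\qquad \alpha_{\rm GD}=\inf\{\alpha:\sup_q\partial_n\phi_{\rm RS}(1,q)\le0\}.$$

Both derivatives are affine and decreasing in $\alpha$, and both equal $\phi_{\rm a}$ at $q=0$. Hence $\alpha_{\rm s}\le1\le\alpha_{\rm GD}$. These are the zero-entropy conditions of [2] and [3]. The numerical values $0.833\ldots$ and $1.245\ldots$ found there are not used in our proofs.

### 3.2. Bounds on moments and on probabilities

The first bound concerns a more general model. For $j\le J\le N$, let $\pi_j$ be a probability measure on a Euclidean sphere $|\tau_j|^2=\rho_j$, where $\sum_j\rho_j=N$. Let $U_\mu=e^{u_\mu}$ with $u_\mu\in C^2$. Assume that $M/N$, $\rho_j$, $|u_\mu|$, $|u_\mu'|$ and $|u_\mu''|$ are at most $C_0$. With independent standard Gaussian vectors $g_{\mu j}$ and $\mathbf z$, define

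$$W=\int\prod_\mu U_\mu\Big(N^{-1/2}\sum_jg_{\mu j}\cdot\tau_j\Big)\prod_j\pi_j(\mathrm d\tau_j),$$

$$T_qU(t)=\mathbb E\,U(\sqrt q\,t+\sqrt{1-q}\,z),\qquad V(q)=\sum_\mu\log\mathbb E\,(T_qU_\mu(z))^n,$$

$$\Psi_j(r)=\log\mathbb E\Big(\int e^{\sqrt r\,\mathbf z\cdot\tau-r\rho_j/2}\pi_j(\mathrm d\tau)\Big)^n,\qquad \Psi_j(q,r)=\Psi_j(r)-c_n\rho_jqr .$$

**Proposition 1.** *Let $q$ range over $[0,1]$ and $r$ over $[0,\infty)$. For $0<n<1$,*

$$\log\mathbb EW^n\le\inf_q\Big\{V(q)+\sum_j\sup_r\Psi_j(q,r)\Big\}+o(N).$$

*For $n>1$,*

$$\sup_q\Big\{V(q)+\sum_j\inf_r\Psi_j(q,r)\Big\}-o(N)\le\log\mathbb EW^n\le\sup_q\Big\{V(q)+\inf_r\sum_j\Psi_j(q,r)\Big\}+o(N).$$

*The error terms depend only on $N$, $n$ and $C_0$.*

The second bound concerns the Ising perceptron itself. Its only condition on the RS point, for $n<1$, is that the entropy be nonnegative.

**Proposition 2.** *Let $(n,q)$ be an RS point with $0\le n<1$ and entropy $s\ge0$. Then, for every $\varepsilon>0$,*

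$$\liminf_{N\to\infty}\frac1N\log\mathbb P\big(Z\ge e^{N(s-\varepsilon)}\big)\ge\phi_{\rm RS}(n,q)-ns .$$

*Moreover, $q\le q_{\max}$ for an absolute constant $q_{\max}<1$.*

Proposition 1 is proved in appendix A, and Proposition 2 in section 5.

## 4. Theoretical results

### 4.1. Generating function for all $n>0$

**Theorem 1.** *For all $\alpha>0$ and $n>0$, the limit $\phi(n)$ exists, and*

$$\phi(n)=\begin{cases}\displaystyle\inf_{n\le n'\le1}\ \inf_{0\le q<1}\phi_{\rm RS}(n',q),&n\le1,\\[3mm]\displaystyle\sup_{0\le q<1}\phi_{\rm RS}(n,q),&n\ge1.\end{cases}\tag{3}$$

*It is differentiable at every $n\in(0,1]$, and $\phi'(1)=s_1:=\max\{0,\sup_q\partial_n\phi_{\rm RS}(1,q)\}$.*

*Proof.* The function $\log\mathbb EZ^n$ is convex in $n$. It is nondecreasing because $Z$ is an integer.

*Hard constraints.* Apply Proposition 1 to uniform Ising spins and to a smooth $U\ge\mathbf 1_{(0,\infty)}$ that approaches this indicator in Gaussian $L^p$, where $p=\max(n,1)$. Since $T_q$ contracts $L^p$, the term $V(q)/M$ converges uniformly in $q$. We obtain the upper bound $\inf_q\phi_{\rm RS}(n,q)$ for $n<1$ and $\sup_q\phi_{\rm RS}(n,q)$ for $n>1$. In the latter case $q=1$ may be omitted, because $V$ is continuous and $\inf_r\Psi_j(q,r)$ is nonincreasing in $q$. Monotonicity in $n$ now gives the upper bound in (3).

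For the lower bound with $n>1$, take approximations $U\le\delta+\mathbf 1_{(0,\infty)}$. Let $Z_{M-k}$ count the solutions of the first $M-k$ patterns. Conditional Jensen gives $\|Z_{M-k}\|_n\le2^k\|Z\|_n$. Expanding the product over patterns, we find

$$2^N\|W\|_n\le\sum_k\binom Mk\delta^k\|Z_{M-k}\|_n\le(1+2\delta)^M\|Z\|_n .$$

Letting $\delta\to0$ proves (3) for $n>1$.

*The right derivative at one.* The inequality $\phi'(1+)\ge s_1$ is now clear. For the converse, fix $\bar q<1$. The difference quotients of $\phi_{\rm RS}$ at $n=1$ converge uniformly for $q\le\bar q$. For $q>\bar q$, $n>1$ and any $r$,

$$\phi_{\rm RS}(n,q)\le-c_n\bar qr-\tfrac12nr+\log\mathbb E(2\cosh\sqrt rz)^n-\alpha\log2 .$$

At $n=1$ the right side equals $\phi_{\rm a}$ and has derivative $\mathbb EH(r+\sqrt rz)+r(1-\bar q)/2$. This is arbitrarily small if we take $r$ large and then $\bar q$ close to one. Hence $\phi'(1+)=s_1$.

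*The lower bound for $n<1$.* Suppose first that the infimum in (3) equals $\phi_{\rm a}$. Then $\partial_n\phi_{\rm RS}(1,q)\le0$ for all $q$, so $\phi'(1+)=0$. Convexity gives the lower bound $\phi_{\rm a}$.

Suppose next that the infimum is less than $\phi_{\rm a}$. Using $2\cosh x\ge e^{|x|}$ and $\Phi^{n'}\ge\Phi$, we have for $n\le n'\le1$ and every $r$

$$\phi_{\rm RS}(n',q)\ge\phi_{\rm a}+\log\Phi(n\sqrt r)-r(1-q).$$

The infimum is therefore attained at some $(n',q)$ with $n'<1$ and $q<1$. Also $q>0$, since $\partial_q\phi_{\rm RS}(n',0)<0$. Thus $(n',q)$ is an RS point. Minimality in $n'$ gives $s\ge0$ and $(n'-n)s=0$. Proposition 2 yields

$$\liminf\frac1N\log\mathbb EZ^n\ge ns+\phi_{\rm RS}(n',q)-n's=\phi_{\rm RS}(n',q).$$

*Differentiability.* At each $n<1$, the convex function $\phi$ is touched from above by $\phi_{\rm RS}(\cdot,q)$ if the infimum is attained at $n'=n$, and by a constant otherwise. It is therefore differentiable there. Finally, $\phi(n)\le\min\{\phi_{\rm a},\phi_{\rm RS}(n,q)\}$ for $n<1$ gives $\phi'(1-)\ge s_1$, and convexity gives equality. ∎

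### 4.2. Rate function and the transition at $\alpha_{\rm GD}$

For $s\ge0$, write $R(s)=\lim N^{-1}\log\mathbb P(Z\ge e^{Ns})$ when the limit exists, and $\overline R(s)$ for the upper limit. Thus $R(0)$ is the exponent of the probability of storage.

**Theorem 2.** *For every $\alpha>0$,*

$$R(0)=\inf_{0<n\le1}\ \inf_{0\le q<1}\phi_{\rm RS}(n,q).$$

*This equals $0$ if and only if $\alpha\le\alpha_{\rm s}$, and equals $(1-\alpha)\log2$ if and only if $\alpha\ge\alpha_{\rm GD}$. Furthermore,*

$$R(s)=\inf_{n>0}\{\phi(n)-ns\}\qquad\text{for }0\le s<s_1.\tag{4}$$

*Proof.* From $\mathbb P(Z\ge1)\le\mathbb EZ^n\le2^{nN}\mathbb P(Z\ge1)$ we get $R(0)=\phi(0+)$, which is the stated formula. By convexity and monotonicity, $\phi(0+)=\phi(1)$ exactly when $s_1=0$, that is, when $\alpha\ge\alpha_{\rm GD}$.

If $\alpha>\alpha_{\rm s}$, then $\phi_{\rm RS}(n,q)<0$ for some $q$ and small $n$, so $R(0)<0$. If $\alpha\le\alpha_{\rm s}$, consider

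$$\partial_n\phi_{\rm RS}(0,q)=\max_r\Big\{\mathbb E\log(2\cosh\sqrt rz)-\tfrac12r(1-q)\Big\}+\alpha\,\mathbb E\log\Phi\Big(\sqrt{\tfrac q{1-q}}\,z\Big).$$

The first term is at least $1/(\pi(1-q))$. The second is asymptotic to $-\alpha/(4(1-q))$ as $q\to1$, and $\alpha\le1<4/\pi$. The derivative in $q$ is $\frac12(r-\alpha\mathsf E\psi^2/(1-q))$, which is negative at $q=0$. The minimum over $q$ is therefore attained at an RS point $(0,q)$. Its entropy is nonnegative, and positive if $\alpha<\alpha_{\rm s}$. Proposition 2 gives $R(0)=0$.

The upper bound in (4) is Markov's inequality. If $\phi$ is differentiable at $n$, Chernoff's bound shows that $N^{-1}\log Z\to\phi'(n)$ under the law with density $Z^n/\mathbb EZ^n$. Consequently,

$$\liminf\frac1N\log\mathbb P(Z\ge e^{Ns})\ge\phi(n)-n\phi'(n)\qquad\text{for } s<\phi'(n).\tag{5}$$

Let $n$ decrease to $\inf\{n:\phi'(n)>s\}$ and use the continuity of $\phi'$ on $(0,1]$. This proves (4). ∎

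The next result explains why the threshold for perfect learning appears in the storage problem.

**Theorem 3.** *Let $\alpha>\alpha_{\rm GD}$. There is $c>0$ such that*

$$\mathbb P(Z\ge1)=2^{N-M}\big(1-O(e^{-c\sqrt N})\big).$$

*Conditioned on $Z\ge1$, the sample is within total variation distance $O(e^{-c\sqrt N})$ of the teacher-student law, and it has a unique solution with probability $1-O(e^{-c\sqrt N})$. For small $s>0$,*

$$\overline R(s)\le\phi_{\rm a}-c\sqrt{s/\log(1/s)} .\tag{6}$$

*Proof.* Let $k^*$ be the largest Hamming distance from $\sigma^*$ to a solution. We claim that, for large $N$,

$$\mathbb P_*(k^*=k)\le e^{-c\sqrt{kN}}\qquad(1\le k\le N).\tag{7}$$

A weight at distance $k$ satisfies each pattern independently, with probability

$$1-\pi^{-1}\arccos(1-2k/N)\le\exp\big(-\tfrac2\pi\sqrt{k/N}\big).$$

A union bound proves (7) for $k\le\varepsilon_0N$, where $\varepsilon_0$ is small.

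For larger $k$, let $Z'$ count the solutions of the first $\lfloor\alpha_{\rm GD}N\rfloor$ patterns. At that density $\phi'(1)=0$. Hence for each $\varepsilon>0$ there is $\delta>0$ with $\mathbb E_*Z'^{\delta}\le e^{\varepsilon\delta N/2}$ for large $N$, and $Z'>e^{\varepsilon N}$ has exponentially small probability. Take $\varepsilon=(\alpha-\alpha_{\rm GD})\sqrt{\varepsilon_0}/\pi$. A union bound over these $e^{\varepsilon N}$ weights, using the remaining patterns, completes the proof of (7).

Thus $\mathbb P_*(Z\ne1)=O(e^{-c\sqrt N})$. Now $\mathbb P(Z\ge1)=\mathbb EZ\cdot\mathbb E_*Z^{-1}$, and the conditioned law has density proportional to $Z^{-1}$ with respect to $\mathbb P_*$. This proves all assertions except (6).

Finally,

$$Z\le(eN/k^*)^{k^*}\le e^{2\sqrt{k^*N}}.\tag{8}$$

For small $s$, the event $Z\ge e^{Ns}$ therefore forces $k^*\ge Ns/(2\log(1/s))$. Its probability is at most $\mathbb EZ$ times its $\mathbb P_*$-probability, so (7) gives (6) after decreasing $c$. ∎

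### 4.3. Phase diagram on the $n$-$\alpha$ plane

The boundary of the frozen phase is $n_{\rm c}=\sup\{n>0:\phi(n)=R(0)\}$, with $n_{\rm c}=0$ if the set is empty.

**Theorem 4.**

1. *If $\alpha<\alpha_{\rm s}$, then $n_{\rm c}=0$.*
2. *If $\alpha_{\rm s}<\alpha<\alpha_{\rm GD}$, then $0<n_{\rm c}<1$, and $\phi'$ is continuous at $n_{\rm c}$.*
3. *If $\alpha>\alpha_{\rm GD}$, then $1<n_{\rm c}<\infty$, and $\phi'$ jumps at $n_{\rm c}$. Moreover, $\overline R$ is not concave.*

*Proof.* In case 1, the RS point $(0,q)$ found above has entropy $s>0$. Proposition 2 gives $\phi(n)\ge ns>0$.

In case 2, $R(0)<\phi(1)$ gives $n_{\rm c}<1$. If $n_{\rm c}=0$, then $\phi$ is strictly increasing, so the infimum in (3) is attained at $n'=n$. By Proposition 2, the minimizer has $q\le q_{\max}$. Then $\phi(n)\to0$ as $n\to0$, contradicting $R(0)<0$. Continuity of $\phi'$ follows from Theorem 1.

In case 3, (7) and (8) give $\mathbb E_*Z^\delta=O(1)$ for small $\delta>0$, so $n_{\rm c}>1$. Next, use $2\cosh x\ge e^{H(b)+x\tanh b}$ with $\tanh^2b=(1+1/n)/2$. This gives

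$$\phi(n)\ge\phi_{\rm RS}(n,\tfrac12)\ge nH(b)-\alpha\log(n+1)\longrightarrow\infty,$$

so $n_{\rm c}<\infty$. Suppose that $\phi'(n_{\rm c}+)=0$. Apply (5) at points of differentiability $n\downarrow n_{\rm c}$, with $s=\phi'(n)/2$. We get $\overline R(s)\ge\phi_{\rm a}-2ns$ along a sequence $s\downarrow0$, which contradicts (6). Lastly, $\overline R$ has slope $-\infty$ at zero by (6), and is finite at some $s>0$ by (5). It cannot be concave. ∎

## 5. Validation of the lower bound

We now prove Proposition 2. Fix an RS point with $0\le n<1$ and $s\ge0$. We first force the matrix $G$ to possess a suitable centre, at the cost given by (2). We then show that $e^{Ns}$ near-solutions surround this centre at no further exponential cost.

### 5.1. Consequences of nonnegative entropy

The following inequalities are proved in appendix B.

**Lemma 1.**

1. *$K(y)\ge\frac78\theta(y)^2$ for all $y$.*
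2. *If $x$ has density $p(x)\cosh x$, with $p$ even and nonincreasing on $[0,\infty)$, then $\mathbb EH\le\mathbb ED$ and $\mathbb EH\cdot\mathbb ED^2\le\frac78(\mathbb ED)^2$.*
3. *If $0\le n\le1$ and $nr\le16/7$, then $\mathsf EH<\frac78\mathsf ED$.*
4. *If $0\le n\le1$, then $\mathsf E\theta^2\ge\frac12\mathsf E\theta$.*

**Lemma 2.** *We have $\gamma:=\alpha\mathsf E\theta^2/(1-q)<1$, and $q\le q_{\max}$.*

*Proof.* Since $\mathsf ED=1-q$ and $s\ge0$, part 1 gives $\gamma\le\frac87\mathsf EH/\mathsf ED$. Part 2 applies to the law (1), so $\gamma\le8/7$.

Integration by parts gives $(1-q)\mathsf E[y\psi]=q\,\mathsf E[n\psi^2-\theta]$. As $y\psi=\theta-\psi^2$, this reads $\mathsf E\theta=(1-q+nq)\mathsf E\psi^2$. By part 4,

$$nr\le r(1-q+nq)=\frac{\alpha\mathsf E\theta}{1-q}\le2\gamma\le\frac{16}7 .$$

Part 3 now gives $\gamma<1$. The same display shows that $\mathbb E[\sqrt rz\tanh\sqrt rz]\le\mathsf E[x\tanh x]\le16/7$. Thus $r$ is bounded, and $q$ is bounded away from one. ∎

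For a density $U$ with respect to the standard Gaussian law, write $\operatorname{Ent}U=\mathbb E[U(z)\log U(z)]$. The density of $z-\psi(y)$, conditioned on $y+z>0$, is

$$U^y(t)=\mathbf 1\{t+d(y)>0\}\,e^{-\psi(y)t-\psi(y)^2/2}/\Phi(y).$$

It is centred, and $\operatorname{Ent}U^y=K(y)$. For a spin $\sigma$ with mean $m$, let $\mathcal J(m,\lambda)$ be the relative entropy of the law of $\sqrt\lambda(\sigma-m)+z$ with respect to that of $z$. Put

$$\Theta(u)=(1-u)\int_0^u\frac{1-(1-t)^{4/7}}{(1-t)^2}\,\mathrm dt=1-\tfrac73(1-u)^{4/7}+\tfrac43(1-u)\ge0 .$$

**Lemma 3.** *For $0\le u\le1$, we have $\operatorname{Ent}(T_uU^y)\le\Theta(u)K(y)$ and*

$$\inf_{\lambda\ge0}\Big\{\alpha\Theta(u)\mathsf EK+\mathsf E\mathcal J(\tanh x,\lambda)-\tfrac12u\lambda(1-q)\Big\}\le-s\,\Theta(u)\le0.\tag{9}$$

*Proof.* Let $\beta_u$ be Brownian motion conditioned on $y+\beta_1>0$, and put $y_u=(y+\beta_u)/\sqrt{1-u}$. Its drift $b_u=\psi(y_u)/\sqrt{1-u}$ is a martingale. Itô's formula gives

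$$\frac{\mathrm d}{\mathrm du}\mathbb E\log\Phi(y_u)=\tfrac12\mathbb Eb_u^2,\qquad \frac{\mathrm d}{\mathrm du}\mathbb Eb_u^2=\frac{\mathbb E\theta(y_u)^2}{(1-u)^2}.$$

By Lemma 1, the function $k(u)=\mathbb EK(y_u)$ therefore satisfies

$$k'=-\frac{\mathbb E\theta(y_u)^2}{2(1-u)}\ge-\frac{4k}{7(1-u)},\qquad\text{so}\qquad k(u)\ge K(y)(1-u)^{4/7}.$$

The centred variable $\beta_u/\sqrt u-\sqrt u\,\psi(y)$ has density $T_uU^y$. Hence

$$P(u):=\operatorname{Ent}(T_uU^y)=\mathbb E\log\Phi(y_u)-\log\Phi(y)-\tfrac12u\psi(y)^2 .$$

It follows that $P+(1-u)P'=K(y)-k(u)$. Integrating $(P/(1-u))'$ proves the first assertion.

Next, draw $\sigma$ with mean $\tanh x$, and put $x_\lambda=x+\lambda\sigma+\sqrt\lambda z$ and $h(\lambda)=2\mathbb EH(x_\lambda)$. The conditional mean of $\sigma$ given $(x,x_\lambda)$ is $\tanh x_\lambda$, so

$$2\mathsf E\mathcal J(\tanh x,\lambda)=\lambda(1-q)-h(0)+h(\lambda).$$

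The law of $x_\lambda$ evolves with generator $\frac12\partial_x^2+\tanh x\,\partial_x$. This gives $h'=-\mathbb ED(x_\lambda)$ and $h''=\mathbb ED(x_\lambda)^2$.

If $x$ has density $p\cosh$, then $x_\lambda$ has density $e^{-\lambda/2}p_\lambda\cosh$, where $p_\lambda$ is a Gaussian convolution of $p$. The function $p_\lambda$ is again even and nonincreasing on $[0,\infty)$. Part 2 of Lemma 1 gives $hh''\le\frac74h'^2$. Thus $h^{-3/4}$ is convex, and

$$h(\lambda)\le h(0)\Big(1+\frac{3\lambda(1-q)}{4h(0)}\Big)^{-4/3}.$$

Choose $\lambda$ so that the bracket equals $(1-u)^{-3/7}$, letting $\lambda\to\infty$ if $u=1$. Then $h(\lambda)-h(0)+(1-u)\lambda(1-q)\le-h(0)\Theta(u)$. Together with (2), this gives (9). ∎

### 5.2. Construction of the centre

Let $(X_\rho)_{\rho\le r}$ and $(Y_t)_{t\le q}$ be Brownian motions reweighted by $\cosh^nX_r$ and $\Phi(Y_q/\sqrt{1-q})^n$. Then $x=X_r$ and $y=Y_q/\sqrt{1-q}$ have the laws (1). Put

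$$m=\tanh x,\qquad w=\frac{\psi(y)}{\sqrt{1-q}},\qquad m_\rho=\mathsf E[m\mid X_\rho],\qquad w_t=\mathsf E[w\mid Y_t].$$

The processes $X$ and $Y$ are Markov, with drifts $nm_\rho$ and $nw_t$. Define $B(\rho)=\mathsf Em_\rho^2$ and $A(t)=\alpha\mathsf Ew_t^2$. Then $B(0)=0$, $B(r)=q$, $A(0)>0$ and $A(q)=r$. Starting from $q_0=r_0=0$, set

$$r_k=A(q_{k-1}),\qquad q_k=B(r_k).$$

**Lemma 4.** *The sequences $r_k$ and $q_k$ increase strictly to $r$ and $q$.*

*Proof.* Let $\chi(t)=1-q+n(q-t)$ and $\Omega(t)=\int_t^q\mathrm dt'/\chi(t')$. The derivative of $m_\rho$ with respect to $X_\rho$ is

$$\mathsf E[1-m^2\mid X_\rho]+n\operatorname{Var}(m\mid X_\rho)\in(0,1].$$

Its mean is $\chi(B(\rho))$, and by Itô's formula its mean square is $B'(\rho)$. Hence $0<B'\le\chi(B)$, and $\Omega(B(\rho))\le r-\rho$.

The Brascamp–Lieb inequality [21] states that $\operatorname{Var}f\le\mathbb E[f'^2/\mathcal V'']$ under a density $e^{-\mathcal V}$ with $\mathcal V''>0$. For the law of $Y_q$ given $Y_t$, we have $\mathcal V''=1/\delta+n\theta/(1-q)$, where $\delta=q-t$. In particular,

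$$\frac{\partial w_t}{\partial Y_t}=n\operatorname{Var}(w\mid Y_t)-\frac{\mathsf E[\theta\mid Y_t]}{1-q}<0,$$

so $A$ is strictly increasing. Moreover,

$$r-A(t)=\alpha\mathsf E\operatorname{Var}(w\mid Y_t)\le\frac\alpha{1-q}\,\mathsf E\frac{\delta\theta^2}{1-q+n\delta\theta}\le\frac{\gamma\delta}{1-q+n\delta/2}\le\gamma\,\Omega(t).$$

The second inequality is Jensen's under the $\theta$-biased law, combined with $\mathsf E\theta^2/\mathsf E\theta\ge1/2$. The third uses the convexity of $1/\chi$. Therefore $\Omega(q_k)\le\gamma\,\Omega(q_{k-1})$, and $\gamma<1$ by Lemma 2. ∎

Fix a number of steps $L$. For $1\le k\le L$, let

$$a_k=\sqrt{r_k-r_{k-1}},\qquad b_k=\sqrt{q_k-q_{k-1}},\qquad m_{(k)}=m_{r_k},\qquad w_{(k)}=w_{q_{k-1}},$$

with $m_{(0)}=w_{(0)}=0$. Define

$$\xi_k=\frac{X_{r_k}-X_{r_{k-1}}}{a_k}-na_km_{(k-1)},\qquad e_k=\frac{m_{(k)}-m_{(k-1)}}{b_k},$$

$$\zeta_k=\frac{Y_{q_k}-Y_{q_{k-1}}}{b_k}-nb_kw_{(k)},\qquad f_k=\sqrt\alpha\,\frac{w_{(k)}-w_{(k-1)}}{a_k}.$$

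The $\xi_k$ and the $\zeta_k$ are martingale differences. Each of the families $(e_k)$ and $(f_k)$ is orthonormal. Also, $e_k$ is a function of $\xi_1,\ldots,\xi_k$, and $f_k$ is a function of $\zeta_1,\ldots,\zeta_{k-1}$. Together with one integration by parts, these facts give

$$\mathsf E\xi_ke_j=0\ \ (j<k),\qquad \mathsf E\zeta_kf_j=0\ \ (j\le k),\qquad \mathsf Ee_km=b_k,\qquad \mathsf E\xi_km=a_k\chi(q_{k-1}).\tag{10}$$

The map from the normalized increments of $X$ to $(\xi_k)$ is triangular with unit Jacobian. It lowers the total second moment by $n^2\sum a_k^2q_{k-1}$. For $Y$ the corresponding amount is $n^2\alpha^{-1}\sum b_k^2r_k$. Since $\sum(a_k^2q_{k-1}+b_k^2r_k)=q_Lr_L$, the relative entropies with respect to the standard Gaussian law on $\mathbb R^L$ satisfy

$$I(\xi)+\alpha I(\zeta)\le I_L:=I_x+\alpha I_y-\tfrac12n^2q_Lr_L .\tag{11}$$

By (2) and Lemma 4, $-I_L\to\phi_{\rm RS}(n,q)-ns$.

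We now build the matrix. Given vectors $\boldsymbol\xi_k\in\mathbb R^N$ and $\boldsymbol\zeta_k\in\mathbb R^M$, apply the functions $e_k$ and $f_k$ coordinatewise. Orthonormalize the results by the Gram–Schmidt procedure, with any fixed rule in degenerate cases, to obtain $\hat e_k$ and $\hat f_k$. Let $\Pi_k$ and $\Pi'_k$ be the projections onto the spans of the first $k$ of these vectors. For an $M\times N$ matrix $\tilde G$, set

$$G_0=\sum_{k\le L}\Big\{\hat f_k\boldsymbol\xi_k^{\mathsf T}(I-\Pi_{k-1})+(I-\Pi'_k)\boldsymbol\zeta_k\hat e_k^{\mathsf T}\Big\},\qquad G=G_0+(I-\Pi'_L)\tilde G(I-\Pi_L).$$

If $\boldsymbol\xi$, $\boldsymbol\zeta$ and $\tilde G$ are independent standard Gaussians, then $G$ is standard Gaussian. Indeed, the formula reveals $G^{\mathsf T}\hat f_1,G\hat e_1,G^{\mathsf T}\hat f_2,\ldots$ in turn. Each direction depends only on earlier variables, so the unrevealed block remains standard Gaussian at each stage. We realize $\mathbb P$ in this way.

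Under a second law $\mathbb Q$, generate the coordinates of $\boldsymbol\xi$ and $\boldsymbol\zeta$ from independent copies of the reweighted paths, and leave $\tilde G$ independent and standard. The paths also supply vectors $\mathbf m\in\mathbb R^N$ and $\mathbf y\in\mathbb R^M$. Call the paths *typical* if the finitely many empirical averages used in this section are within $o(1)$ of their means, at a rate slow enough that this event has probability tending to one. By (11), for any event $\mathcal A$ determined by $G$,

$$\mathbb P(\mathcal A)\ge e^{-NI_L-o(N)}\,\mathbb Q(\mathcal A\cap\{\text{typical}\}).\tag{12}$$

For typical paths, the Gram–Schmidt corrections vanish asymptotically, and $G_0$ has Frobenius norm $O(\sqrt N)$. By (10), the coordinates of $G_0\mathbf m/\sqrt N$ agree, up to $o(1)$ in mean square, with copies of

$$\sum_k\big\{\alpha^{-1/2}a_k\chi(q_{k-1})f_k+b_k\zeta_k\big\}=Y_{q_L}+\chi(q_L)\,w_{(L)} .$$

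The sum telescopes because $nb_k^2=\chi(q_{k-1})-\chi(q_k)$. As $L\to\infty$, the right side tends in $L^2$ to $Y_q+(1-q)w=\sqrt{1-q}\,d(y)$. Also, $|(I-\Pi_L)\mathbf m|^2/N\to q-q_L$. Hence there are $\varepsilon_L\to0$ such that, for typical paths and large $N$,

$$\big|G_0\mathbf m/\sqrt N-\sqrt{1-q}\,d(\mathbf y)\big|+|(I-\Pi_L)\mathbf m|\le\varepsilon_L\sqrt N.\tag{13}$$

### 5.3. Solutions around the centre

Fix $\varepsilon>0$. We choose parameters in the order $\kappa,L,\ell,\delta$, and then let $N\to\infty$. Condition on typical paths, so that only $\tilde G$ is random.

*The band.* Sort the coordinates by the value of $m_i$ and divide them into blocks of length $\ell$. On each block, replace $m_i$ by the possible magnetization of $\ell$ spins that is nearest to the block average. On an incomplete last block use the value $1$. The resulting vector $\hat{\mathbf m}$ satisfies $|\hat{\mathbf m}-\mathbf m|^2\le2N/\ell^2+O(\ell)$.

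Let $\mathcal B$ be the set of weights with exactly these block magnetizations. For large $\ell$,

$$|\mathcal B|\ge e^{N(\mathsf EH-\varepsilon)} .$$

For uniform $\sigma\in\mathcal B$, the vector $\tau=\sigma-\hat{\mathbf m}$ has independent centred blocks of fixed norm. Moreover, $\hat D=|\tau|^2/N$ equals $1-q+O(1/\ell)+o(1)$.

*The weights.* Put $U_\mu=(1-\kappa)T_{1-\kappa}U^{y_\mu}+\kappa$ if $|y_\mu|\le1/\kappa$, and $U_\mu=1$ otherwise. These are centred densities with variance at most one, and they satisfy the bounds of Proposition 1. Convexity of entropy and Lemma 3 give $\operatorname{Ent}(T_uU_\mu)\le\Theta(u)K(y_\mu)$. Define

$$\mathbf t(\sigma)=\frac{\tilde G\tau}{|\tau|},\qquad W=\frac1{|\mathcal B|}\sum_{\sigma\in\mathcal B}\prod_\mu U_\mu(t_\mu(\sigma)),\qquad\text{so that }\ \mathbb EW=1 .$$

*The moment of order $1+\delta$.* Apply Proposition 1 with exponent $1+\delta$ to the blocks of $\tau/\sqrt{\hat D}$, taking the field parameter equal to $\lambda\hat D$. By compactness, a finite set of values of $\lambda$ makes the expression in braces in (9) at most $\varepsilon$ for every $u\in[0,1]$.

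For densities $f$ with uniformly bounded second moments, $\log\mathbb Ef^{1+\delta}=\delta\operatorname{Ent}f+O(\delta^2)$. The law of a block has density at most $\ell+1$ with respect to the product law with the same marginals. Its contribution to $\sum_j\Psi_j$ is therefore at most

$$\delta\big\{\ell\mathcal J(\hat m,\lambda)+\log(\ell+1)\big\}+O(\delta^2).$$

The function $\mathcal J(\cdot,\lambda)$ is continuous on $[-1,1]$. Taking $\ell$ large and then $\delta$ small, we conclude that

$$\mathbb EW^{1+\delta}\le e^{2\varepsilon\delta N}.\tag{14}$$

*Good weights.* Call $\sigma\in\mathcal B$ *good* if the following hold, where $C$ depends only on $\alpha$:

- $d(y_\mu)+t_\mu>\kappa$ for all but at most $\varepsilon N$ indices $\mu$;
- $\sum_\mu\log U_\mu(t_\mu)\le N(\alpha\mathsf EK+\varepsilon)$;
- $\|\tilde G\|\le C\sqrt N$ and $|(G-\tilde G)\tau|\le N^{3/4}$.

Let $W'$ be the contribution of good weights to $W$. Then $\mathbb EW'$ is the probability that $\sigma$ is good in a planted law. In this law $\sigma$ is uniform, the $t_\mu$ are independent with densities $U_\mu$, and $\tilde G$ is standard Gaussian on the orthogonal complement of $\tau$.

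As $\kappa\to0$, the variable $d(y)+t$ converges in law to a strictly positive variable. For small $\kappa$, the first condition thus holds with high probability. The second follows from the law of large numbers and $\operatorname{Ent}U_\mu\le K(y_\mu)$. For the third, the norm bound is standard, and

$$(G-\tilde G)\tau=G_0\tau-|\tau|\,\Pi'_L\mathbf t-(I-\Pi'_L)\tilde G\,\Pi_L\tau .$$

Both $\tau$ and $\mathbf t$ are centred with bounded covariance matrices, and the projections have rank $L$. Each term is therefore $O(\sqrt N)$ in probability. Hence $\mathbb EW'\ge1/2$ for large $N$.

By Hölder's inequality and (14), the event $W'\ge1/4$ has conditional probability at least

$$4^{-(1+\delta)/\delta}\,(\mathbb EW^{1+\delta})^{-1/\delta}\ge e^{-3\varepsilon N}.$$

On this event there are at least $e^{N(s-3\varepsilon)}$ good weights, by the second condition and (2).

For a good weight, write $G\sigma=G\mathbf m+G(\hat{\mathbf m}-\mathbf m)+(G-\tilde G)\tau+\tilde G\tau$. If $L$ and then $\ell$ are large, (13) gives

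$$\big|G\sigma/\sqrt N-\sqrt{1-q}\,(d(\mathbf y)+\mathbf t)\big|^2\le\varepsilon\kappa^2(1-q)N .$$

A good weight therefore violates at most $k=\lceil2\varepsilon N\rceil$ patterns. By (12), the $\mathbb P$-probability that at least $e^{N(s-3\varepsilon)}$ weights each violate at most $k$ patterns is at least $e^{-N(I_L+4\varepsilon)}$.

*Removing the violations.* Pigeonholing over the set of $k$ exempted patterns, followed by a union bound, gives

$$\mathbb P\Big(Z_{M-k}\ge\tbinom Mk^{-1}e^{N(s-3\varepsilon)}\Big)\ge\tbinom Mk^{-1}e^{-N(I_L+4\varepsilon)} .$$

Given the first $M-k$ patterns, the ratio $Z/Z_{M-k}$ lies in $[0,1]$ and has mean $2^{-k}$. It is thus at least $2^{-k-1}$ with probability at least $2^{-k-1}$. Letting $\varepsilon\to0$, with $L\to\infty$, proves Proposition 2. ∎

## 6. Summary

We have determined all positive real moments of the number of solutions of the Ising perceptron on the exponential scale, and with them the exponent of the probability of storage at every density. The results confirm the generating function and the two types of freezing transition predicted in [1]. They also identify the role of $\alpha_{\rm GD}$: above it, conditioning on separability is asymptotically the same as introducing a teacher.

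Three matters are not settled here. We have not shown that the maximizer in (3) is unique for $n>1$. We have proved that the rate function is not concave above $\alpha_{\rm GD}$, but have not computed it in the nonconcave range. Finally, we have not treated the distribution of cluster sizes discussed in [1]. On that subject, Gong and Li [22] have shown that typical solutions are isolated.

## Appendix A. Derivation of Proposition 1

**Interpolating systems.** Fix $\varepsilon>0$ and put $\omega_j=3\varepsilon+N^{-1}\sum_{i>j}\rho_i$. For $0\le j\le J$ and $v\in[\varepsilon,\omega_j-\varepsilon]$, consider the energy $\mathcal H=\sum_\mu u_\mu(S_\mu)$, where

$$S_\mu=N^{-1/2}\sum_{i\le j}g_{\mu i}\cdot\tau_i+\sqrt v\,w_\mu+\sqrt{\omega_j-v}\,\eta_\mu .$$

Here $w$ and $\eta$ are standard Gaussian vectors. The vector $w$ is quenched, whereas $\eta$ is integrated with the spins in the partition function $W_{j,v}$. Let $\Lambda_j(v)=\log\mathbb EW_{j,v}^n$.

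By integration by parts, the derivative with respect to either added variance is $O(N)$, uniformly in $\varepsilon$. For $v\in[\varepsilon,2\varepsilon]$ and $q\in[0,1]$, we therefore have

$$\Lambda_J(v)=\log\mathbb EW^n+O(\varepsilon N),\qquad \Lambda_0(v+q)=V(q)+O(\varepsilon N).\tag{A1}$$

All constants below may depend on $\varepsilon$.

Write $\langle\cdot\rangle$ for the Gibbs average over independent replicas, and put $\nu(f)=\mathbb E[W_{j,v}^n\langle f\rangle]/\mathbb EW_{j,v}^n$. Define

$$Q_{ab}=\frac1N\sum_\mu u_\mu'(S_\mu^a)u_\mu'(S_\mu^b),\qquad h=\frac2N\partial_v\mathcal H=\frac1N\sum_\mu u_\mu'(S_\mu)\Big(\frac{w_\mu}{\sqrt v}-\frac{\eta_\mu}{\sqrt{\omega_j-v}}\Big),$$

and let $r_j(v)=\nu(Q_{12})\in[0,C]$. Integration by parts gives $\nu(h)=(n-1)r_j$ and $\Lambda_j'=c_nNr_j$.

The law of the disorder and one replica under $\nu$ has density at most $e^{CN}$ with respect to the a priori law. The entropy inequality then gives $\nu(|w|^2+|\eta|^2)\le CN$, and hence $\nu|\partial_v^2\mathcal H|\le CN$. Differentiating twice, we obtain

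$$\Lambda_j''\ge\tfrac14\min(n,n^2)N^2\operatorname{Var}_\nu h-CN .$$

With $\Delta_j(v)^2=\operatorname{Var}_\nu h+1/N$, it follows that

$$\int\Delta_j(v)^2\,\mathrm dv\le C/N,\qquad\text{and}\qquad r_j'\ge-C\ \text{ if } n>1.\tag{A2}$$

**Removing one spin.** Fix $j\ge1$, $v$ and $p\in[0,1]$, and write $r=r_j(v)$ and $\Delta=\Delta_j(v)$. For $t\in[0,1]$, replace $g_{\mu j}\cdot\tau_j$ by

$$\beta_\mu=\sqrt t\,g_{\mu j}\cdot\tau_j+\sqrt{(1-t)\rho_j}\,\big(\sqrt p\,w'_\mu+\sqrt{1-p}\,\eta'_\mu\big),$$

where $w'$ is a new quenched Gaussian vector and $\eta'$ a new integrated one. Add $\sqrt{(1-t)r}\,\mathbf z\cdot\tau_j-(1-t)r\rho_j/2$ to the energy. Denote the resulting average by $\nu_t$, and put $\tilde Q=Q-r$. The variance of $\beta_\mu$ is constant in $t$, so the one-replica terms cancel on integration by parts. This gives

$$\Lambda_j(v)-\Lambda_{j-1}\Big(v+\frac{p\rho_j}N\Big)=\Psi_j(p,r)+c_n\int_0^1\nu_t\big[(\tau_j^1\cdot\tau_j^2-p\rho_j)\tilde Q_{12}\big]\,\mathrm dt.\tag{A3}$$

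We claim that $h$ remains concentrated along this path:

$$\nu_t|h-(n-1)r|\le C\Delta.\tag{A4}$$

To see this, use a subscript $\circ$ for the system with $\beta$ and the added field deleted, and call its variables old. The energy at time $t$ is $\mathcal H_\circ+\Xi$. Under the a priori law, given the old variables and $\tau_j$, the $\beta_\mu$ are independent centred Gaussians of variance $\rho_j$. Taylor's formula gives

$$|\Xi|\le\Big|N^{-1/2}\sum_\mu u_\mu'(S_{\mu,\circ})\beta_\mu\Big|+C\big(|\beta|^2/N+|\mathbf z\cdot\tau_j|+1\big).$$

Thus $\mathbb E_{\rm new}e^{k|\Xi|}\le C_k$ for each fixed $k$ and large $N$, uniformly in the old variables.

For one replica, the law of the old variables under $\nu_t$ has density proportional to $\mathbb E_{\rm new}[e^\Xi\langle e^\Xi\rangle_\circ^{n-1}]$ with respect to $\nu_\circ$. By the Hölder and Jensen inequalities, this density lies between $1/C$ and $C$. In addition,

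$$|h-h_\circ|\le CN^{-3/2}|\beta|\,(|w|+|\eta|).$$

The $\nu_t$-mean of the right side is $O(N^{-1/2})$ by the entropy inequality, because the density of $\nu_t$ has a priori $L^2$ norm at most $e^{CN}$. Since $\nu_1=\nu$, comparison through $\nu_\circ$ proves (A4).

**The sign of the remainder.** Let $f$ be $1$, $\tau_j^1\cdot\tau_j^2$ or $\tilde Q_{12}$, regarded as a function of $k$ replicas. Integrate $\nu_t(fh^a)$ by parts in $w$ and in $\eta^a$. The one-replica terms cancel, and derivatives of $f$ contribute $O(1/N)$. By (A4),

$$\nu_t\Big[f\Big(\sum_{b\le k,\ b\ne a}\tilde Q_{ab}+(n-k)\tilde Q_{a,k+1}\Big)\Big]=O(\Delta).\tag{A5}$$

The choice $f=1$, $k=1$ gives $\nu_t\tilde Q_{12}=O(\Delta)$.

Suppose that $n<1$, and take $f=\tau_j^1\cdot\tau_j^2$. Let $A_1,A_2,A_3$ be the $\nu_t$-means of $f\tilde Q_{12}$, $f\tilde Q_{13}$ and $f\tilde Q_{34}$. Equation (A5) with $(k,a)=(2,1)$ and $(3,3)$ gives

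$$A_1=(2-n)A_2+O(\Delta),\qquad 2A_2=(3-n)A_3+O(\Delta).$$

Writing $\mathbf u=N^{-1/2}(u_\mu'(S_\mu))_\mu$, we deduce

$$\frac{1-n}{3-n}A_1+O(\Delta)=A_1-2A_2+A_3=\nu_t\big|\langle\tau_j\otimes(\mathbf u-\langle\mathbf u\rangle)\rangle\big|^2\ge0 .$$

Since $c_n<0$, the last term of (A3) is at most $C\Delta$.

Suppose that $n>1$, and take $f=\tilde Q_{12}$. Then

$$\nu_t\tilde Q_{12}^2+(n-2)\,\nu_t(\tilde Q_{12}\tilde Q_{13})=O(\Delta).$$

As $0\le\nu_t(\tilde Q_{12}\tilde Q_{13})\le\nu_t\tilde Q_{12}^2$, we get $\nu_t\tilde Q_{12}^2=O(\Delta)$. The last term of (A3) is then $O(\sqrt\Delta)$.

**Summation.** Choose $v_J$ uniformly in $[\varepsilon,2\varepsilon]$ and put $v_{j-1}=v_j+p_j\rho_j/N$. First take $p_j=q$ for all $j$. Each $v_j$ has density at most $1/\varepsilon$, so by (A2) the sum of the error bounds has mean $O(N^{3/4})$. Sum (A3), use (A1), and let $N\to\infty$ and then $\varepsilon\to0$. This gives the upper bound for $n<1$ and the lower bound for $n>1$.

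For the upper bound with $n>1$, we need the convexity of $\Psi_j$. Let $O_{ab}=\tau^a\cdot\tau^b$ in the one-spin system that defines $\Psi_j$. Then $\Psi_j'=c_n\nu(O_{12})\in[0,c_n\rho_j]$. Let $B_1,B_2,B_3$ be the covariances of $O_{12}$ with $O_{12}$, $O_{13}$ and $O_{34}$. A second integration by parts gives

$$\frac{\Psi_j''}{c_n}=B_1+2(n-2)B_2+\tfrac12(n-2)(n-3)B_3=(B_1-2B_2+B_3)+2(n-1)(B_2-B_3)+c_nB_3 .$$

Each of $B_1-2B_2+B_3$, $B_2-B_3$ and $B_3$ is a mean square. Thus $0\le\Psi_j''\le C$.

Now choose $p_j\in[0,1]$ so that $c_n\rho_jp_j=\Psi_j'(r_j(v_j))$. By (A2), the map $v_j\mapsto v_{j-1}$ has derivative at least $1-C/N$. The densities of the $v_j$ remain bounded, so the errors again sum to $o(N)$ in mean. By convexity, $r_j(v_j)$ minimizes $\Psi_j(p_j,\cdot)$. With $q=N^{-1}\sum_jp_j\rho_j$, we therefore have, for every $r\geq0$,

$$\sum_j\Psi_j(p_j,r_j(v_j))\le\sum_j\Psi_j(p_j,r)=\sum_j\Psi_j(q,r).$$

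Together with (A1), this completes the proof. ∎

## Appendix B. Derivation of Lemma 1

**Part 1.** Put $v=1-\theta=d'$. Then $K'=-\psi v$ and $\theta'=-\psi(d^2-v)$, so

$$\frac{\mathrm d(2K)}{\mathrm d\theta}=\frac{2v}{d^2-v}.$$

We first show that $K$ is convex in $\theta$. Conditioned to be positive, $(y+z)/d$ has mean one, variance $v/d^2$ and density proportional to $e^{ydt-d^2t^2/2}$ on $t>0$. When $y$ increases, so does $d$, and the logarithm of the density changes by a concave quadratic. Since mass and mean are preserved, the change in density has signs $-,+,-$, with zeros $t_1<t_2$. Integrating it against $(t-t_1)(t-t_2)$ shows that $v/d^2$ decreases. This proves the convexity.

At $y=2$ we have $\theta>0.11$, $\theta d^2<0.48$ and $v>0.88$. For $y\ge2$, the function $v$ increases, and $\theta d^2=\psi d^3$ decreases because its logarithmic derivative is $-d+3v/d$. Hence $2v/(d^2-v)\ge\frac72\theta$ for $y\geq2$. Integration from $\theta=0$ gives $2K\ge\frac74\theta^2$ for $\theta\le0.11$.

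For the remaining range we use five tangent lines, rounded downward.

| $y$ | $\theta$ | $2K$ | slope | lower bound for $2K$ | range of $\theta$ |
|---|---|---|---|---|---|
| 1.5 | 0.22745 | 0.11902 | 0.8077 | $0.807\,\theta-0.065$ | $[0.11,\,0.3]$ |
| 1 | 0.37031 | 0.26279 | 1.2248 | $1.224\,\theta-0.191$ | $[0.3,\,0.45]$ |
| 0.5 | 0.51382 | 0.47865 | 1.8269 | $1.826\,\theta-0.461$ | $[0.45,\,0.6]$ |
| 0 | 0.63662 | 0.74967 | 2.6598 | $2.659\,\theta-0.944$ | $[0.6,\,0.9]$ |
| −1 | 0.80090 | 1.35601 | 5.1937 | $5.19\,\theta-2.81$ | $[0.9,\,1]$ |

Each line exceeds $\frac74\theta^2$ at both ends of its range, and hence throughout it.

**Part 2.** All integrals below are over $(0,\infty)$. We use the following observation: if $f$ changes sign once, from negative to positive at $x_0$, and $p\ge0$ is nonincreasing, then $\int fp\le p(x_0)\int f$.

With $m=\tanh x$, the power series of the binary entropy gives

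$$\frac{2H}D=\sum_{j\ge0}t_jm^{2j},\qquad t_j=\sum_{k>j}\frac1{k(2k-1)},\qquad t_0=2\log2,\quad t_1=2\log2-1.\tag{B1}$$

This is an increasing, convex and unbounded function of $m^2$. Therefore $H-D$ and $2H+\frac74D^2-\frac72D$ each change sign once, from negative to positive. Using $H'=-xD$, we compute

$$\int H\cosh=\int D\cosh=\frac\pi2,\qquad\int D^2\cosh=\frac\pi4 .$$

The observation gives $\mathbb EH\le\mathbb ED$ and $2\mathbb EH+\frac74\mathbb ED^2\le\frac72\mathbb ED$. The inequality between arithmetic and geometric means turns the latter into $\mathbb EH\cdot\mathbb ED^2\le\frac78(\mathbb ED)^2$.

**Part 3.** Let $f=2H-\frac74D$, with positive and negative parts $f_\pm$. By (B1), it changes sign once, at a point below $3$. Since $D\,\mathrm dx=\mathrm dm$ and $t_1>\frac74-t_0$,

$$\int f_-\le\tfrac23\big(\tfrac74-2\log2\big)<0.243,\qquad\int f=\frac{\pi^2}6-\frac74<-0.105 .$$

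Put $\omega(x)=e^{-7x^2/32}\cosh x$. Because $nr\le16/7$, the density of $x$ is $\omega^n$ times a nonincreasing function. It thus suffices to prove $\int f\omega^n<0$.

The ratio $x^{-2}\log\cosh x$ decreases and $\omega(3)>1$, so $\omega\ge1$ on $[0,3]$. Also $\omega\le1.72$ everywhere: for $x\le1.2$ use $\omega\le e^{9x^2/32}$, and for $x\ge1.2$ use $\omega\le\frac12(1+e^{-2.4})e^{8/7}$. Hence

$$\int f\omega^n\le1.72\int f_+-\int f_-=0.72\int f_-+1.72\int f<0 .$$

**Part 4.** The function $\theta(2\theta-1)$ changes sign once, from positive to negative, and $\Phi^{n-1}$ is nonincreasing. It therefore suffices to treat $n=1$. Since $\theta\Phi=d\,\Phi'$, the claim is then that $\mathbb E[d(2\theta-1)]\ge0$ for $y=\sqrt q\,z$. Direct differentiation gives $d(2\theta-1)=\psi''+y\theta-y$, and integration by parts gives $\mathbb E[y\theta]=-q\,\mathbb E\psi''$. Thus

$$\mathbb E[d(2\theta-1)]=(1-q)\,\mathbb E\psi''\ge0 .\qquad∎$$
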